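# Diffusion Bridge Mixtures, Log-Concavity and the Accuracy of a Single Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated diffusion bridge mixture (IDBM) procedure approaches a Schrödinger bridge through a sequence of exact transports, and it is often stopped after the first one. For one-dimensional Gaussian marginals, the Kullback-Leibler divergence from the first coupling to the Schrödinger coupling is known to be bounded over all parameters. We study how far this phenomenon extends. On the line, the divergence is at most $3/2$ for every pair of log-concave marginals and every noise level. For a Gaussian source and arbitrary data on the line, it is at most $3/2$ plus half the negentropy of the data, and the factor one half is optimal. For a Gaussian source and log-concave data in dimension $d$, it exceeds the normalized excess cost of rectified flow by at most a universal multiple of $d$, and a lower bound matches this to leading order. In that setting the first iteration has bounded error over all noise levels exactly when rectified flow is an optimal transport.

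## 1. Introduction

A diffusion that carries one probability measure onto another can be learned from samples of the two measures. Among such diffusions, the Schrödinger bridge is the closest in Kullback-Leibler (KL) divergence to a reference process, here $\sigma W_t$. The IDBM procedure of Peluchetti (2023), found independently by Shi et al. (2023), approximates it iteratively. Each iteration costs as much as training a generative model, and each returns a valid transport. The accuracy of the first iteration is therefore of particular interest.

Let $C^{(1)}$ be the coupling obtained after one iteration from the independent coupling, and let $S^*_{0,1}$ be the Schrödinger coupling. For Gaussian marginals on the line, Peluchetti (2023, Section 6.1) computes
$$\sup \mathrm{KL}(C^{(1)}\,\|\,S^*_{0,1})=K_\Pi=\tfrac12\left(\tfrac\pi2-1-\log\tfrac\pi2\right),$$
where the supremum runs over the means, the variances and $\sigma$. The finiteness of this supremum is unexpected. The divergence of the starting coupling grows like $\sigma^{-2}$ as $\sigma\to0$, and that of the first iterative proportional fitting step is unbounded too. To have bounded divergence, a coupling must concentrate around the optimal map and must also have the right thickness around it.

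The constant $K_\Pi$ comes from closed-form Gaussian formulae. We ask whether its finiteness is an accident of those formulae, or whether one iteration gets within a constant of the Schrödinger coupling in general.

### 1.1 Our Contributions

On the line, we prove a universal bound for all log-concave marginals. For a Gaussian source and arbitrary data, we determine the worst-case divergence at a given negentropy up to an additive constant. In both cases the transport cost of $C^{(1)}$ is within $3\sigma^2$ of the optimal one. If neither marginal is log-concave, the divergence can be unbounded in $\sigma$.

In dimension $d$, for a Gaussian source and log-concave data, we show that the suboptimality of rectified flow is the only obstruction. Everything else contributes $O(d)$, uniformly in $\sigma$ and with no dependence on smoothness or condition numbers.

To our knowledge, these are the first noise-uniform bounds for the first iteration beyond Gaussian marginals.

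### 1.2 Structure of the Paper

Section 2 decomposes the divergence into three terms. Section 3 defines the first transport and states the results, which Section 4 extends to linear reference SDEs. Section 5 discusses related work, Section 6 gives applications, and Section 7 concludes. All proofs are in the Appendix.

### 1.3 Notation and Preliminaries

The marginals $\Gamma,\Upsilon$ are probability measures on $\mathbb R^d$ with finite second moments. Our statements are invariant under translating either of them. The reference process is $dX_t=\sigma\,dW_t$ on $[0,1]$ with $X_0\sim\Gamma$, and $S^*$ is the Schrödinger bridge from $\Gamma$ to $\Upsilon$.

We write $h$ for differential entropy, $I(C)$ for the mutual information of a coupling, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\|\cdot\|_*$ for the nuclear norm of a matrix. The letters $\xi,\xi'$ denote independent standard Gaussian vectors. A measure is *log-concave* if it has a log-concave density. The *negentropy* $D(\Upsilon)$ is the KL divergence from $\Upsilon$ to the Gaussian with the same mean and covariance, which is the difference of their entropies. We set $D(\Upsilon)=\infty$ if $\Upsilon$ has no density.

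We use the following known results.

**(F1)** If $\Upsilon$ is log-concave on $\mathbb R$, then $D(\Upsilon)\le\frac12\log(2\pi/e)<\frac12$ (Melbourne et al., 2023).

**(F2)** If $\Upsilon$ is log-concave on $\mathbb R^d$, then $D(\Upsilon)\le K_0d$ for a universal $K_0$. This is the slicing theorem of Klartag and Lehec (2025), in the entropic form of Bobkov and Madiman (2011).

**(F3)** For square-integrable $B$, let $\Sigma_\lambda=\mathrm{Cov}(B\mid\sqrt\lambda B+\xi)$. Then $\frac{d}{d\lambda}h(\sqrt\lambda B+\xi)=\frac12\mathbb E\,\mathrm{tr}\,\Sigma_\lambda$ (Guo et al., 2005). For bounded $B$, also $\frac d{d\lambda}\mathbb E\Sigma_\lambda=-\mathbb E\Sigma_\lambda^2$ (see Eldan, 2020).

**(F4)** Let $P$ be the unit-noise Schrödinger bridge between measures $\mu,\nu$ with finite entropies and second moments, and let $R^\circ$ be Wiener measure started from Lebesgue measure. Then
$$\mathrm{KL}(P\|R^\circ)\ge\tfrac12W_2^2(\mu,\nu)-\tfrac12\big(h(\mu)+h(\nu)\big).$$
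This is the entropic Benamou-Brenier formula with its nonnegative Fisher information term dropped (Erbar et al., 2015; Gentil et al., 2017).

## 2. Schrödinger Bridge Problems

We say that the source is *Gaussian* if $\Gamma=\mathcal N(0,\gamma^2\mathrm{Id})$. Otherwise we put $\gamma=1$. Define
$$A=X_0/\gamma,\qquad B=\gamma X_1/\sigma^2,\qquad c(C)=\mathbb E_C\langle A,B\rangle .$$
Let $c^*=\max_C c(C)$ and $V=\max_C\{c(C)-I(C)\}$, where $C$ ranges over couplings of $\Gamma$ and $\Upsilon$. The normalized excess cost of a coupling is
$$\Delta(C)=c^*-c(C)=\frac{\mathbb E_C|X_1-X_0|^2-W_2^2(\Gamma,\Upsilon)}{2\sigma^2}.$$

The value $V$ is attained by $S^*_{0,1}$. Its log-density with respect to $\Gamma\otimes\Upsilon$ is $\langle A,B\rangle$ minus two integrable potentials (Nutz, 2021). Hence every coupling satisfies
$$\mathrm{KL}(C\|S^*_{0,1})=\Delta(C)+I(C)+(V-c^*).\tag{1}$$
For marginals with densities, the last two terms diverge in opposite directions as $\sigma\to0$, so each must be estimated up to an additive constant.

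Let $\tau_1^2,\dots,\tau_d^2$ be the eigenvalues of $\mathrm{Cov}(B)$, and put $\Lambda=\frac12\sum_i\log(1+\tau_i)$.

**Lemma 1 (Optimal value).** *(i) If both entropies are finite, then*
$$V-c^*\le\tfrac d2\log2\pi-\tfrac12\big(h(A)+h(B)\big).$$
*(ii) If the source is Gaussian, then*
$$-\Lambda-d\le V-c^*\le-\Lambda+d+\tfrac12D(\Upsilon).$$

## 3. The First Diffusion Bridge Mixture Transport

### 3.1 A Change of Coordinates

Let $\Pi$ be the mixture of reference bridges with endpoint law $\Gamma\otimes\Upsilon$. The first IDBM iterate is the diffusion bridge mixture (DBM) transport
$$dX_t=\frac{\mathbb E_\Pi[X_1\mid X_t]-X_t}{1-t}\,dt+\sigma\,dW_t,\qquad X_0\sim\Gamma,$$
and $C^{(1)}$ is the law of its endpoints. Exchanging the marginals reverses it in time, so a Gaussian marginal may be placed at either end.

Put $s=\sigma^2t/(\gamma^2(1-t))$ and $Z_s=X_t/(\gamma(1-t))$. Under $\Pi$ we have
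$$Z_s=A+sB+W_s,$$
with $A$, $B$ and the Brownian motion $W$ independent. Let $\rho_s$ be the density of $Z_s$, and let $m_s(z)=\mathbb E_\Pi[B\mid Z_s=z]$. The DBM transport becomes $dZ_s=m_s(Z_s)\,ds+dW_s$. It is the member $\varepsilon=1$ of the family
$$dZ_s=\left(v_s+\tfrac\varepsilon2\nabla\log\rho_s\right)(Z_s)\,ds+\sqrt\varepsilon\,dW_s,\qquad v_s=m_s-\tfrac12\nabla\log\rho_s,\tag{2}$$
indexed by $\varepsilon\in[0,1]$. Every member has marginals $\rho_s$. We keep the names $A=\lim_{s\to0}Z_s$ and $B=\lim_{s\to\infty}Z_s/s$ for its endpoints.

For a Gaussian source, put $\lambda=s^2/(1+s)$. Bayes' formula gives
$$\nabla\log\rho_s=\frac{sm_s-z}{1+s},\qquad v_s=\frac{(2+s)m_s+z}{2(1+s)},\qquad s\nabla m_s=\lambda\Sigma_\lambda,\tag{3}$$
where $\Sigma_\lambda=\mathrm{Cov}_\Pi(B\mid Z_s=z)$. In the variables $\zeta=z/\sqrt{1+s}$ and $u=\sqrt\lambda$, the member $\varepsilon=0$ reads $d\zeta/du=\mathbb E[B\mid\xi+uB=\zeta]$. This is the rectified flow of Liu et al. (2022), written in the same coordinates. Its coupling $C^{\mathrm{RF}}$ of $\Gamma$ and $\Upsilon$ does not depend on $\sigma$.

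### 3.2 Bounds on the Line

**Theorem 2 (One iteration on the line).** *Let $d=1$ and $\sigma>0$.*

*(i) If $\Gamma$ and $\Upsilon$ are log-concave, then*
$$\Delta(C^{(1)})\le1,\qquad \mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\tfrac32 .$$

*(ii) If the source is Gaussian and $\Upsilon$ is arbitrary, then*
$$\Delta(C^{(1)})\le\tfrac32,\qquad \mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\tfrac32+\tfrac12D(\Upsilon).$$

The cost bounds follow from varying $\varepsilon$ in (2). On the line the member $\varepsilon=0$ is the optimal transport, and the price of adding noise is an integrated product of a forward and a backward Jacobian. In case (i) this integral is at most $2$ along every path. In case (ii) the forward Jacobian has no uniform bound, and we use an ordering between the DBM transport and the mixture $\Pi$ instead.

**Proposition 3 (Sharpness).** *Let $d=1$.*

*(i) Let $\Gamma=\mathcal N(0,1)$. For every $D_0>0$ there are $\Upsilon$ and $\sigma$ with $D(\Upsilon)\le D_0$ and*
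$$\mathrm{KL}(C^{(1)}\|S^*_{0,1})\ge\tfrac12D_0-2 .$$

*(ii) If $\Gamma=\Upsilon$ is uniform on $\{-1,1\}$, then $\mathrm{KL}(C^{(1)}\|S^*_{0,1})\to\infty$ as $\sigma\to0$.*

For a Gaussian source, the worst case at negentropy $D_0$ is thus $\frac12D_0+O(1)$. In the examples behind (i) the cost is nearly optimal, and the error arises because $C^{(1)}$ is too close to deterministic.

### 3.3 Bounds in Any Dimension

Let $\ell_d(x)=x-\frac d2\log(1+x/d)$. On $[0,\infty)$ this function is increasing and $1$-Lipschitz, and $\ell_d(x)\ge x/2$.

**Theorem 4 (One iteration from a Gaussian source).** *Let the source be Gaussian, $d\ge1$ and $\sigma>0$.*

*(i) For every $\Upsilon$, we have $I(C^{(1)})\le\Lambda+2d$ and*
$$\ell_d\big(\Delta(C^{(1)})\big)-3d-\tfrac12D(\Upsilon)\le \mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\Delta(C^{(1)})+3d+\tfrac12D(\Upsilon).$$

*(ii) If $\Upsilon$ is log-concave, then $|\Delta(C^{(1)})-\Delta(C^{\mathrm{RF}})|\le4d+D(\Upsilon)$.*

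*(iii) There is a universal $K$ such that, for every log-concave $\Upsilon$,*
$$\ell_d\big(\Delta(C^{\mathrm{RF}})\big)-Kd\le \mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\Delta(C^{\mathrm{RF}})+Kd .$$

Since $\sigma^2\Delta(C^{\mathrm{RF}})$ does not depend on $\sigma$, part (iii) is a dichotomy. If rectified flow is optimal, the divergence is at most $Kd$ for all $\sigma$. Otherwise it is asymptotic to $\Delta(C^{\mathrm{RF}})$ as $\sigma\to0$, and so grows like $\sigma^{-2}$.

## 4. Reference SDE Class

Peluchetti (2023) also considers the references $dX_t=-\alpha\beta_tX_t\,dt+\sqrt{\beta_t}\,\Sigma^{1/2}dW_t$. With $b_t=\int_0^t\beta_r\,dr$, the process $e^{\alpha b_t}\Sigma^{-1/2}X_t$ is a Brownian motion run on a deterministic clock. This change of variables maps bridges to bridges and DBM transports to DBM transports. It preserves KL divergences, log-concavity and negentropy.

The divergence bounds of Theorem 2 therefore hold for the whole class. Theorem 4 holds when the source covariance is proportional to $\Sigma$, with $\Delta$ and $\Lambda$ computed in the new variables.

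## 5. Additional Related Literature

The general bound available for the first iteration is monotonicity of the divergence (Peluchetti, 2023; Shi et al., 2023), which gives order $\sigma^{-2}$. Gentiloni Silveri et al. (2025) prove geometric convergence for strongly and weakly log-concave marginals when the horizon, equivalently the noise, is large. Sokolov and Korotin (2025) treat finite state spaces. A fixed contraction factor leaves an error of order $\sigma^{-2}$ after one step, so estimates of this form do not give Theorem 2.

Entropic transport from a Gaussian has recently been compared with rate-distortion and estimation-error integrals (Liu, 2026; arXiv:2612.49174; see also Zadik, 2026). Those comparisons are multiplicative, whereas (1) calls for additive ones. Other diffusion approximations of Schrödinger bridges are studied at small noise by Agarwal et al. (2025) and Mulcahy and Pal (2026), and at large noise by Mulcahy (2026). Rectified flow from a Gaussian is the map of Kim and Milman (2012), which need not be optimal when $d\ge2$ (Lavenant and Santambrogio, 2022).

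Several of our tools are borrowed. The coordinates of Section 3.1 are those of stochastic localization (Eldan, 2020), and the family (2) appears in Albergo et al. (2023). Bounding flow Jacobians through log-concavity goes back to Kim and Milman (2012), and to Mikulincer and Shenfeld (2024) for stochastic flows. Identity (5) below is in the spirit of the forward-backward decomposition of Lyons and Zheng (1988). The proof of Theorem 4(i) uses a Bismut-type integration by parts with a remainder, as in Hairer and Mattingly (2006).

## 6. Applications

### 6.1 Later Iterations

Let $M^{(i)}$ be the $i$-th IDBM diffusion. Under the assumptions of Peluchetti (2023, Theorem 2), $\mathrm{KL}(M^{(i)}\|S^*)\le\mathrm{KL}(C^{(1)}\|S^*_{0,1})$ for $i\ge2$. Our upper bounds then hold on path space from the second iteration on. For log-concave marginals on the line, Girsanov's formula shows that the drift of $M^{(2)}$ is within $3\sigma^2$ of the Schrödinger drift in integrated mean square.

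### 6.2 Product and Radial Targets

Let the source be Gaussian, and let $\Upsilon$ be log-concave and either rotation invariant or a product in some orthonormal basis. Rectified flow then acts monotonically along rays or along coordinates, so it is optimal. Theorem 4 gives $\mathrm{KL}(C^{(1)}\|S^*_{0,1})\le Kd$ for all $\sigma$. The order $d$ is optimal, since products of one-dimensional Gaussian problems approach $dK_\Pi$.

### 6.3 Datasets

Take a Gaussian source and a dataset of $n$ real points with variance $\varsigma^2$. For the empirical measure, $I(C^{(1)})\le\log n$ and $V\le c^*$, so (1) and Theorem 2(ii) bound the divergence by $\frac32+\log n$. If the points are smoothed by $\mathcal N(0,\eta^2)$, the entropy is at least that of the smoothing kernel. The bound is then $\frac32+\frac14\log(1+\varsigma^2/\eta^2)$, for every $n$ and $\sigma$.

## 7. Discussion

The finiteness of $K_\Pi$ reflects two general facts. Under our hypotheses, the noise of the DBM transport changes the transport cost only at order $\sigma^2$. It also leaves no more information between the endpoints than in the Gaussian problem with the same covariances, up to $O(d)$.

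Our numerical constants are not claimed to be optimal. The best divergence bound in Theorem 2(i) lies between $K_\Pi$ and $3/2$. We do not know whether the logarithm in $\ell_d$ is needed. We also do not know whether Theorem 4(ii) holds without log-concavity when $d\ge2$, because our argument for arbitrary data uses the order of the real line.

## Appendix A. Proofs

### Proof of Lemma 1

(i) Apply (F4) to the laws of $A$ and $B$. With $q=\frac12\mathbb E(|A|^2+|B|^2)$, we have $\frac12W_2^2=q-c^*$ and
$$\mathrm{KL}(P\|R^\circ)=q-V-h(A)-h(B)+\tfrac d2\log2\pi .$$
Rearranging gives the claim.

(ii) Replace $B$ by $B+\xi$. By data processing, $V$ does not decrease and the negentropy does not increase. By Cauchy-Schwarz, $c^*$ increases by at most $d$. Part (i) then gives
$$V-c^*\le\tfrac d2+\tfrac12D(\Upsilon)-\tfrac14\sum_i\log(1+\tau_i^2),$$
and the upper bound follows from $1+\tau^2\ge(1+\tau)^2/2$.

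For the lower bound, use coordinates that diagonalize $\mathrm{Cov}(B)$, and let $(\tilde A,B)$ attain $c^*$. Put $A_i=r_i\tilde A_i+\sqrt{1-r_i^2}\,\xi_i$ with $r_i^2=\tau_i/(1+\tau_i)$. The information between $A$ and $B$ is at most that between $A$ and $\tilde A$, which is $\Lambda$. The loss in $c$ is at most $\sum_i(1-r_i)\tau_i\le d$. ∎

### Diffusions with Common Marginals

**Construction.** The drift in (2) is smooth for $s>0$, and $\rho_s$ solves the corresponding Fokker-Planck equation. Under $\rho_s$, Jensen's inequality gives
$$\|m_s\|_2\le\|B\|_2,\qquad\|\nabla\log\rho_s\|_2\le s^{-1/2},\qquad\|z-sm_s\|_2\le\|A\|_2+\sqrt s$$
when $d=1$, with an extra factor $\sqrt d$ on the powers of $s$ in general. By the superposition principle (Trevisan, 2016) and local pathwise uniqueness, (2) has a unique law on $(0,\infty)$ with marginals $\rho_s$. Integrating $dZ_s$ and $d(Z_s/s)$ shows that the endpoints exist and satisfy
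$$\|Z_a-A\|_2\le a\|B\|_2+2\sqrt{ad},\qquad\|Z_b/b-B\|_2\le\|A\|_2/b+4\sqrt{d/b}.\tag{4}$$

**Regularity.** Call the marginals *regular* if all spatial derivatives of positive order of $m_s$ and $\nabla\log\rho_s$ are bounded on $[a,b]\times\mathbb R^d$ whenever $0<a<b<\infty$. These derivatives are posterior cumulants, up to deterministic terms and factors. Regularity therefore holds in three cases:

- Both marginals have compact support.
- The source is Gaussian and $\Upsilon$ has compact support. Here $a=0$ is allowed.
- The source is Gaussian and $\Upsilon$ is log-concave, since the posterior of $B$ is then $\lambda$-strongly log-concave.

In these cases $\rho_s$ has all moments, and the functions used below have derivatives of polynomial growth. This justifies the differentiations and integrations by parts.

**Truncation.** Condition one or both marginals on a ball of radius $n\to\infty$, which preserves log-concavity. Then $\rho_a$ converges in total variation and $m_s$ converges locally uniformly. The DBM transports therefore converge in law on each $[a,b]$, and by (4) their couplings converge weakly. The marginals converge in $W_2$, so the covariances and $\Delta(C^{(1)})$ converge. Mutual information is lower semicontinuous. Upper bounds on $\Delta(C^{(1)})$ and $I(C^{(1)})$ that depend continuously on the covariances thus need only be proved after truncation.

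**The basic identity.** Assume regularity. Write $\rho_s[\cdot]$ for integration against $\rho_s$, and put
$$\mathcal D=\partial_s+v_s\cdot\nabla,\qquad L=\nabla\cdot\nabla+\nabla\log\rho_s\cdot\nabla .$$
Then $\frac d{ds}\rho_s[f]=\rho_s[\mathcal Df]$ and $\rho_s[fLg]=-\rho_s[\nabla f\cdot\nabla g]$. Suppose that vector fields $f,g$ satisfy $\mathcal Df=-\frac\varepsilon2Lf$ and $\mathcal Dg=\frac{\varepsilon'}2Lg$, where $\varepsilon,\varepsilon'$ may depend on $s$. It follows that
$$\frac d{ds}\rho_s[\langle f,g\rangle]=\frac{\varepsilon-\varepsilon'}2\,\rho_s\big[\mathrm{tr}(\nabla f\,\nabla g^{\mathsf T})\big].\tag{5}$$

Let $\mathbb E^\varepsilon$ denote expectation for (2). Conditional expectations $\mathbb E^\varepsilon[\,\cdot\mid Z_s=z]$ of a function of a later state satisfy the equation for $f$. By time reversal (Haussmann and Pardoux, 1986), those of a function of an earlier state under $\mathbb E^{\varepsilon'}$ satisfy the equation for $g$. In particular, put
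$$f_s^\varepsilon=\mathbb E^\varepsilon[Z_b/b\mid Z_s=\cdot\,],\qquad g_s^\varepsilon=\mathbb E^\varepsilon[Z_a\mid Z_s=\cdot\,],\qquad c_{ab}(\varepsilon)=\mathbb E^\varepsilon\langle Z_a,Z_b/b\rangle .$$
Integrating (5) gives
$$c_{ab}(\varepsilon')-c_{ab}(\varepsilon)=\frac{\varepsilon-\varepsilon'}2\int_a^b\rho_s\big[\mathrm{tr}\big(\nabla f^\varepsilon_s(\nabla g_s^{\varepsilon'})^{\mathsf T}\big)\big]\,ds.\tag{6}$$

Finally, let $K_\varepsilon^\pm=s\nabla(v_s\pm\frac\varepsilon2\nabla\log\rho_s)$, evaluated along the path. Differentiating the forward and backward flows in their starting points gives
$$s\nabla f^\varepsilon_s(Z_s)=\mathbb E^\varepsilon[F_s\mid Z_s],\qquad\nabla g^\varepsilon_s(Z_s)=\mathbb E^\varepsilon[G_s\mid Z_s],$$
where
$$s\dot F=F(\mathrm{Id}-K^+_\varepsilon),\quad F_b=\mathrm{Id},\qquad\quad s\dot G=-GK^-_\varepsilon,\quad G_a=\mathrm{Id}.\tag{7}$$
The matrices $K_\varepsilon^\pm$ are symmetric in all our uses. Differentiating $FF^{\mathsf T}$ and $GG^{\mathsf T}$ shows that $F$ is a contraction if $K^+_\varepsilon\preceq\mathrm{Id}$, and that $G$ is a contraction if $K^-_\varepsilon\succeq0$.

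### Proof of Theorem 2

In Steps 1 to 3 we truncate both marginals in case (i), and only $\Upsilon$ in case (ii). Primes denote derivatives in $z$.

**Step 1: the cost in case (i).** If $U,U'$ are independent and $U'$ is log-concave, then $\mathbb E[U\mid U+U'=z]$ is nondecreasing, by the monotone likelihood ratio property. Hence $m_s$ and $\mathbb E_\Pi[A\mid Z_s=z]$ are nondecreasing. Tweedie's formula gives
$$s\big(m_s-(\log\rho_s)'\big)=z-\mathbb E_\Pi[A\mid Z_s=z].$$
Thus $K_1^+\ge0$ and $K_1^-\le1$. Since $\rho_s$ is log-concave,
$$0\le K_1^+\le K_\varepsilon^+\le K_\varepsilon^-\le K_1^-\le1 .$$
So $0<F,G\le1$. By (7), along every path,
$$\begin{aligned}\int_a^bFG\,\frac{ds}s&=G_b-F_a+\int_a^bFG\,(K_\varepsilon^++K_\varepsilon^-)\,\frac{ds}s\\&\le G_b+2\int_a^bGK_\varepsilon^-\,\frac{ds}s=G_b+2(1-G_b)\le2 .\end{aligned}$$

The function $(g_s^\varepsilon)'$ is bounded and is continuous in $\varepsilon$, so (6) shows that $c_{ab}$ is differentiable. Given $Z_s$, the variables $F_s$ and $G_s$ are independent by the Markov property. Therefore
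$$-\frac{d}{d\varepsilon}c_{ab}(\varepsilon)=\frac12\,\mathbb E^\varepsilon\int_a^bFG\,\frac{ds}s\le1,$$
and $c_{ab}(0)-c_{ab}(1)\le1$. The flow with $\varepsilon=0$ is increasing, so it couples $Z_a$ and $Z_b/b$ optimally. Letting $a\to0$ and $b\to\infty$, and using (4), gives $\Delta(C^{(1)})\le1$.

**Step 2: the cost in case (ii).** Take $a=0$. Let $T_s=g_s^0$, which is the increasing map from $\rho_s$ to $\mathcal N(0,1)$. Put
$$f_s=\mathbb E^1[m_b(Z_b)\mid Z_s=\cdot\,],\qquad w_s=\rho_s[m_s'T_s']\ge0 .$$
One-dimensional flows preserve order, so $f_s$ is nondecreasing. Since $m_b(Z_b)-Z_b/b\to0$ in $L^2$, identity (5) gives
$$\Delta(C^{(1)})=\lim_{b\to\infty}\frac12\int_0^b\rho_s[f_s'T_s']\,ds.\tag{8}$$

We first compare $f_s$ with $m_s$. Differentiating the Gaussian kernel gives
$$\partial_s(\rho m)=-\big(\rho\,\mathbb E_\Pi[B^2\mid Z_s=z]\big)'+\tfrac12(\rho m)''.$$
Together with the Fokker-Planck equation, this yields $\mathcal Dm=\frac12Lm-\rho^{-1}(\rho\Sigma_\lambda)'$. By (3), $\Sigma_\lambda=\frac{1+s}sm'$, so
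$$\mathcal Dm=-\frac{2+s}{2s}\,Lm.\tag{9}$$
Let $\chi$ be smooth and nondecreasing, with derivatives of polynomial growth. For $r\ge s$, the function $g_r=\mathbb E^1[\chi(Z_s)\mid Z_r=\cdot\,]$ is nondecreasing. By (5) and (9),
$$\rho_s[\chi f_s]-\rho_s[\chi m_s]=\rho_b[g_bm_b]-\rho_s[g_sm_s]=\int_s^b\rho_r[m_r'g_r']\,\frac{dr}r\ge0.\tag{10}$$

We apply this with $\chi=LT+\frac2{1+s}T$. To check that $\chi$ is nondecreasing, write $\rho=\varphi(T)T'$, where $\varphi$ is the standard Gaussian density. Then $T''=T'\big((\log\rho)'+TT'\big)$, and therefore
$$(LT)'=2(\log\rho)''\,T'+(T')^3+2\frac{(T'')^2}{T'}\ge-\frac{2}{1+s}T'.$$
The last inequality uses (3) and $m'\ge0$. Since $\rho[f'T']=-\rho[fLT]$, inequality (10) gives
$$\rho_s[f_s'T_s']\le w_s+\frac2{1+s}\big(\rho_s[f_sT_s]-\rho_s[m_sT_s]\big).$$

By (5), $\rho_s[f_sT_s]$ is nondecreasing in $s$, so it is at most $\rho_b[m_bT_b]$. By (5) and (9), the bracket is then at most $\int_s^b\frac{2+r}{2r}w_r\,dr$. Integrating in $s$ gives
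$$\int_0^b\rho_s[f_s'T_s']\,ds\le\int_0^b\Big(1+\frac{2+s}s\log(1+s)\Big)w_s\,ds\le3\int_0^b\frac{2+s}{2\sqrt{1+s}}\,w_s\,ds,$$
where we used $2\sqrt{1+s}\le2+s$ and $\log(1+s)\le s/\sqrt{1+s}$.

Finally, $\mathcal DT=0$ implies $\mathcal DT'=-v'T'$. By (3),
$$\frac d{ds}\Big(\sqrt{1+s}\,\rho_s[T_s']\Big)=-\frac{2+s}{2\sqrt{1+s}}\,w_s .$$
The quantity being differentiated starts at $1$ and stays nonnegative. The last integral is thus at most $1$, and (8) gives $\Delta(C^{(1)})\le\frac32$.

**Step 3: the information.** In both cases $m_s'\ge0$. In the DBM equation on $[a,s]$, fix $Z_a$ and the Brownian bridge of the driving noise. Then $Z_s$ is a function of the increment $W_s-W_a$, with derivative
$$\frac1{s-a}\int_a^s\exp\Big(\int_r^sm_p'(Z_p)\,dp\Big)dr\ge1 .$$
Hence $h(Z_s\mid Z_a)\ge\frac12\log(2\pi e(s-a))$. By data processing and the Gaussian bound on $h(Z_s)$, letting $a\to0$ gives
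$$I(C^{(1)})\le\inf_{s>0}\frac12\log\frac{\mathrm{Var}A+s^2\,\mathrm{Var}B+s}s=\frac12\log(1+2\beta),$$
where $\beta=\sqrt{\mathrm{Var}A\,\mathrm{Var}B}$.

**Step 4: conclusion.** Return to the original marginals, center them, and assume $D(\Upsilon)<\infty$. By (1), Lemma 1(i) and Step 3,
$$\mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\Delta(C^{(1)})-\tfrac12+\tfrac12\big(D(\Gamma)+D(\Upsilon)\big)+\tfrac12\log(2+1/\beta).$$
If $\beta\ge\frac32$, the last term is below $\frac12$. Both claims then follow from Steps 1 and 2 and (F1).

If $\beta<\frac32$, we use the monotonicity of the IDBM procedure. The DBM drift is a conditional expectation of the drift of $\Pi$, whose energy is finite. By Girsanov's formula, Jensen's inequality and data processing, $C^{(1)}$ is no farther than $\Gamma\otimes\Upsilon$ from the reference endpoint law. On couplings, that divergence differs from the divergence to $S^*_{0,1}$ by a constant. Hence
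$$\mathrm{KL}(C^{(1)}\|S^*_{0,1})\le\mathrm{KL}(\Gamma\otimes\Upsilon\|S^*_{0,1})=V\le c^*\le\beta<\tfrac32 .\qquad∎$$

### Proof of Proposition 3

(i) Fix $\eta\in(0,1)$ and $\delta>0$. Let $\Upsilon$ be the law of $\psi(\xi)$, where
$$\psi(y)=\delta\lfloor y/\delta\rfloor+\eta\big(y-\delta\lfloor y/\delta\rfloor\big).$$
Then $h(\psi(\xi))=h(\xi)+\log\eta$, so $D(\Upsilon)\to\log(1/\eta)$ as $\delta\to0$.

Given the fractional part of $\xi/\delta$, the posterior of its integer part is a discrete Gaussian of bounded width. Its center moves by a bounded amount with the fractional part. The centered posterior moments are therefore bounded, and the marginals are regular with $a=0$.

Let $T=g^0$ and $g=g^1$. Since $\frac d{ds}\rho_s[(T-g)^2]=\rho_s[(T'-g')g']$ and $T_0=g_0$, we have $\int_0^b\rho_s[(g')^2]\,ds\le\int_0^b\rho_s[T'g']\,ds$. By (5) and Cauchy-Schwarz,
$$\mathbb E^1\big(A-T_b(Z_b)\big)^2=\int_0^b\rho_s[T'g']\,ds\le\int_0^b\rho_s[(T')^2]\,ds .$$
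The law of $B$ has no atoms, so $T_b(Z_b)$ converges in probability to a function of $B$. The Gaussian bound on $h(A\mid B)$ gives
$$I(C^{(1)})\ge-\frac12\log\int_0^\infty\rho_s[(T_s')^2]\,ds.\tag{11}$$

Let $q_\delta(u)$ be the mean squared slope of the increasing map from the law of $u\psi(\xi)+\xi'$ to $\mathcal N(0,1)$. With $u=\sigma^{-2}s/\sqrt{1+s}$, we have $\rho_s[(T_s')^2]=q_\delta(u)/(1+s)$ and $ds/(1+s)\le\sigma^2du$.

The slope is the density divided by $\mathcal I$ of the distribution function, where $\mathcal I=\varphi\circ\Phi^{-1}$ and $\Phi$ is the standard Gaussian distribution function. The function $\mathcal I$ is concave. Conditioning on $\xi$, or on $\xi'$, and applying Jensen's inequality bounds the slope by $\min\{1,1/(u\eta)\}$. Moreover $q_\delta(u)\to1/(1+u^2)$ as $\delta\to0$. By dominated convergence, (11) gives
$$I(C^{(1)})\ge\tfrac12\log\frac2{\pi\sigma^2}-o(1)\qquad\text{as }\delta\to0,\text{ uniformly in }\sigma .$$

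To bound $V$ from below, take $\omega=\delta/k$ for an integer $k$, and choose $\sigma^2=\eta\omega^2$. Couple $B=\psi(\xi)/\sigma^2$ with a copy of $\xi$ that is conditionally independent given $\lfloor\xi/\omega\rfloor$. The loss in $c$ is at most $\eta\omega^2/(4\sigma^2)=\frac14$. The information is $\frac12\log(2\pi e)-\log\omega+o(1)$ as $k\to\infty$. Since $\Delta\ge0$, (1) yields
$$\mathrm{KL}(C^{(1)}\|S^*_{0,1})\ge\tfrac12\log(1/\eta)-\tfrac34-\log\pi-o(1).$$
As $\frac34+\log\pi<2$, it suffices to take $\log(1/\eta)$ slightly below $D_0$, then $\delta$ small, then $k$ large.

(ii) Use the original variables, with $\sigma\le\frac12$. The law of $X_{1/2}$ dominates $\frac12\mathcal N(0,\sigma^2/4)$, so $X_{1/2}\in[0,\sigma^2]$ with probability at least a constant times $\sigma$. The drift is at most $4$ for $x\ge0$ and $t\le\frac34$. From such a point, the process therefore hits zero within time $\sigma^2$ with probability at least $\Phi(-5)$.

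After hitting zero it ends at either sign with equal probability, independently of its past. Hence $\Delta(C^{(1)})=2\,\mathbb P(X_0\ne X_1)/\sigma^2$ is at least a constant times $1/\sigma$. Since $V\ge c^*-\log2$, the claim follows from (1). ∎

### Proof of Theorem 4

Let $e_1,\dots,e_d$ be an orthonormal basis that diagonalizes $\mathrm{Cov}(B)$.

**Step 1: the information bound.** Truncate $\Upsilon$, and take $a=0$ and $\varepsilon=1$. By (3),
$$\frac{K_1^-}s=\frac{\mathrm{Id}}{1+s}+\frac{s\,\Sigma_\lambda}{(1+s)^2}\succeq0,$$
so $G$ is a contraction. We have $s(1+s)^{-2}ds\le d\lambda$, and (F3) gives $\int_0^\infty\mathbb E|\Sigma_\lambda e_i|^2d\lambda\le\tau_i^2$. By (7) and Cauchy-Schwarz,
$$\|G_se_i-e_i\|_2\le s+\sqrt\lambda\,\tau_i\le s(1+\tau_i).\tag{12}$$

For $r>0$, let $J_i(r)$ be the Fisher information of $A+\sqrt r\,\xi$ in direction $e_i$, conditionally on $B$ and averaged over $B$. We always have $rJ_i(r)\le1$. For small $r$ we improve on this by using the noise of the reversed process.

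Fix $\theta>0$ and run the process backward from time $\theta$. Its driving Brownian motion $\overline W$ is independent of $(Z_\theta,B)$. Shifting $\overline W$ at constant speed $e_i/\theta$ changes $A$ at rate
$$\bar e=\frac1\theta\int_0^\theta G_se_i\,ds .$$
By (12), $\|\bar e-e_i\|_2\le\theta(1+\tau_i)/2$. Write $e_i=\bar e+(e_i-\bar e)$. Integrate by parts in $\overline W$ for the first term, and in $\xi$ for the second. For every test function $\phi$, evaluated at $(A+\sqrt r\,\xi,B)$, this gives
$$\mathbb E[\partial_i\phi]=\mathbb E\Big[\phi\cdot\Big(\frac{\langle e_i,\overline W_\theta\rangle}\theta+\frac{\langle e_i-\bar e,\xi\rangle}{\sqrt r}\Big)\Big].$$
The conditional score is minus a conditional expectation of the weight in parentheses. Therefore
$$\sqrt{rJ_i(r)}\le\sqrt{r/\theta}+\tfrac12\theta(1+\tau_i).$$
Put $x=r(1+\tau_i)$ and choose $\theta=x^{1/3}/(1+\tau_i)$. Then $rJ_i(r)\le\min\{1,\frac94x^{2/3}\}$, and
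$$\frac12\int_0^1J_i(r)\,dr\le\frac12\log(1+\tau_i)+\frac{27}{16}.$$

By de Bruijn's identity and $h(A+\xi\mid B)\ge h(\xi)$, for $r\le1$ we obtain
$$h(A+\sqrt r\,\xi\mid B)\ge h(\xi)-\Lambda-2d .$$
The information between $A+\sqrt r\,\xi$ and $B$ is thus at most $\frac d2\log(1+r)+\Lambda+2d$. Letting $r\to0$ gives $I(C^{(1)})\le\Lambda+2d$.

**Step 2: the rest of (i).** Return to the original $\Upsilon$, and write $\Delta=\Delta(C^{(1)})$ and $D=D(\Upsilon)$. The upper bound follows from (1), Lemma 1(ii) and Step 1.

For the lower bound, apply the upper bound of Lemma 1(ii) to $rB$ with $0<r\le1$, and test the corresponding value with $C^{(1)}$. Since $1+r\tau\ge r(1+\tau)$, we get
$$I(C^{(1)})\ge-r\Delta+\Lambda+\tfrac d2\log r-d-\tfrac12D .$$
By (1) and the lower bound of Lemma 1(ii),
$$\mathrm{KL}(C^{(1)}\|S^*_{0,1})\ge(1-r)\Delta+\tfrac d2\log r-2d-\tfrac12D .$$
Choose $r=(1+\Delta/d)^{-1}$, for which $r\Delta\le d$.

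**Step 3: separating the scales.** Now let $\Upsilon$ be log-concave, so that no truncation is needed. Put $H_s=\lambda\Sigma_\lambda$. The Brascamp-Lieb inequality gives $0\preceq H_s\preceq\mathrm{Id}$. Let $P_s$ be the projection onto the span of those $e_i$ with $\lambda\tau_i^2>1$, and let $Q_s=\mathrm{Id}-P_s$. We claim that, with expectations under $\rho_s$,
$$\int_0^\infty\mathbb E\|HQ\|_*\,\frac{ds}s\le2d,\qquad\int_0^\infty\mathbb E\|(\mathrm{Id}-H)P\|_*\,\frac{ds}s\le3d+2D.\tag{13}$$

Note that $ds/s\le d\lambda/\lambda$, and that $\mathbb E|He_i|^2\le\mathbb EH_{ii}\le\lambda\tau_i^2$. A nuclear norm is at most the sum of the column norms. The first integral is therefore at most
$$\sum_i\int_0^{1/\tau_i^2}\sqrt\lambda\,\tau_i\,\frac{d\lambda}\lambda=2d .$$

For the second, split the rows according to $P$ and $Q$ to obtain
$$\|(\mathrm{Id}-H)P\|_*\le\mathrm{tr}\big(P(\mathrm{Id}-H)\big)+\|HQ\|_* .$$
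Write
$$1-\mathbb EH_{ii}=\frac1{1+\lambda\tau_i^2}+\lambda\delta_i(\lambda),\qquad\delta_i(\lambda)=\frac{\tau_i^2}{1+\lambda\tau_i^2}-\mathbb E(\Sigma_\lambda)_{ii}.$$
Comparison with the best linear estimator gives $\delta_i\ge0$. By (F3), $\sum_i\int_0^{\lambda}\delta_i$ is twice the negentropy of $\sqrt\lambda B+\xi$, and so is at most $2D$. Also $\int_1^\infty\frac{dx}{x(1+x)}=\log2<1$. This proves (13).

**Step 4: comparison with rectified flow.** Use (6) with $\varepsilon=1$ and $\varepsilon'=0$, so that $F$ follows the DBM transport and $G$ follows rectified flow. By (3),
$$K_1^+=H,\qquad\mathrm{Id}-K_0^-=\frac{2+s}{2(1+s)}(\mathrm{Id}-H).$$
Both $F$ and $G$ are therefore contractions. For contractions $U_1,U_2$ we have $|\mathrm{tr}(U_1U_2^{\mathsf T})|\le\|U_1Q\|_*+\|U_2P\|_*$. With Jensen's inequality, this gives
$$|c_{ab}(0)-c_{ab}(1)|\le\frac12\int_a^b\big(\mathbb E^1\|FQ\|_*+\mathbb E^0\|GP\|_*\big)\,\frac{ds}s.\tag{14}$$

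Suppose that a matrix path satisfies $\dot U=-U+E$ between finitely many jumps. By variation of constants, $\int\|U\|_*$ is at most $\int\|E\|_*$ plus the nuclear norms of the initial value and of the jumps. By (7), this applies in two ways:

- to $U=FQ$ in the variable $-\log s$, with $E=FHQ$;
- to $U=GP$ in the variable $\log s$, with $E=G(\mathrm{Id}-K_0^-)P$.

In each case the projection increases with the variable, so the initial value and the jumps contribute at most $d$ in total. Both processes have marginals $\rho_s$. By (13), the right side of (14) is at most
$$\tfrac12\big[(d+2d)+(d+3d+2D)\big]\le4d+D .$$
Letting $a\to0$ and $b\to\infty$ proves (ii). Part (iii) follows from (i), (ii) and (F2), with $K=7+\frac32K_0$. ∎
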